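\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Diffusion of Responsibility and Elected Dictatorship:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Responsibility for a collective decision is diffused when two different agents could each have prevented it. Naumov and Tao proved that a finite, deterministic mechanism in which agents act one at a time with perfect information can avoid diffusion only by being an ``elected dictatorship'': on every decision path, there is a moment when a single agent can force any alternative. Their proof uses bisimulation, canonical forms, and twenty lemmas.

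This paper gives a short direct proof of the same theorem, for any number of agents and alternatives. It rests on one observation: if such a mechanism has no diffusion, then an agent who can prevent a still reachable alternative can also force it.
\end{abstract}

\section{Introduction}

When several people or machines take part in a decision, we would like to know which of them answers for the result. This is hard to tell if more than one of them could have stopped it. Can the rules of a decision process be chosen so that this never happens?

Consider a journal that handles submissions as in Figure~\ref{fig}(a). The chief editor ($E$) either rejects a submission at once or forwards it to an associate editor ($A$), who accepts or rejects it. Suppose that a flawed paper is accepted. By the principle of alternative possibilities, formulated and critically examined by \citet{f69}, responsibility requires the ability to have done otherwise. In AI, this ability is commonly modeled as having had a strategy that prevents the outcome whatever the others do \citep{y19,bfm21,s24}. Both editors had such a strategy, so both are responsible. This is called \emph{diffusion of responsibility}.

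\begin{figure}[ht]
\centering
\begin{tikzpicture}[ag/.style={circle,draw,inner sep=2pt,minimum size=6mm},>=stealth]
\node[ag,label=right:{$n_0$}] (n0) at (0,2.2) {$E$};
\node[label=left:{$n_1$}] (n1) at (-1,1.1) {No};
\node[ag,label=right:{$n_2$}] (n2) at (1,1.1) {$A$};
\node[label=left:{$n_3$}] (n3) at (0.3,0) {Yes};
\node[label=right:{$n_4$}] (n4) at (1.7,0) {No};
\draw[->] (n0)--(n1); \draw[->] (n0)--(n2);
\draw[->] (n2)--(n3); \draw[->] (n2)--(n4);
\node at (0.3,-0.8) {(a)};
\node[ag] (m0) at (6.5,2.2) {$E$};
\node[ag] (m1) at (5.3,1.1) {$A$};
\node[ag] (m2) at (7.7,1.1) {$B$};
\node (m3) at (4.7,0) {Yes};
\node (m4) at (5.9,0) {No};
\node (m5) at (7.1,0) {Yes};
\node (m6) at (8.3,0) {No};
\draw[->] (m0)--(m1); \draw[->] (m0)--(m2);
\draw[->] (m1)--(m3); \draw[->] (m1)--(m4);
\draw[->] (m2)--(m5); \draw[->] (m2)--(m6);
\node at (6.5,-0.8) {(b)};
\end{tikzpicture}
\caption{Two editorial procedures.}\label{fig}
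\end{figure}

The procedure in Figure~\ref{fig}(b) has no diffusion. Here $E$ only chooses between associate editors $A$ and $B$, and the chosen editor has full control of the outcome. \citet{nt25d} call a mechanism an \emph{elected dictatorship} if every decision path passes through a node where some agent has such control. For finite deterministic mechanisms with consecutive moves and perfect information, their main theorem says that \textbf{diffusion can be avoided only in an elected dictatorship}. They deduce that, with two agents, one agent must have full control from the start.

Their proof, the only earlier one that we know, develops a notion of bisimulation, shows that it preserves strategic abilities and responsibility, and analyzes the shape of a smallest mechanism bisimilar to the given one. It takes twenty lemmas. We prove the same theorem without transforming the mechanism. The key step is that \textbf{in the absence of diffusion, an agent who can prevent a reachable alternative can also force it}. Informally, any other agent able to cut off that alternative later would share the responsibility for it. Now take the first move on a decision path that cuts off some alternative $Y$. The agent making this move can prevent $Y$, and so can force $Y$. Forcing $Y$ prevents each of the other alternatives, so the agent can force each of those too.

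The model and both theorems are due to \citet{nt25d}. So is the device of exhibiting diffusion through a move into a subtree that lacks some alternative, which they apply to mechanisms in canonical form (their Lemmas 14, 15, 18, and 19). Moves that remove the last possibility of an outcome also underlie the ``achievement points'' of \citet{s24}. Our contribution is Lemma~\ref{key} and the derivation of the theorem by applying it twice.

In related work, \citet{nt25g} show that, with two alternatives and perfect information, elected dictatorships are exactly the mechanisms in which \emph{at least} one agent is always responsible. That proof also selects an extremal node on a decision path, but the result fails for three alternatives. \citet{jn25} study the complexity of recognizing diffusion-free mechanisms, and \citet{mn26} study mechanisms that make several agents responsible by design. None of these results is needed below.

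The next section fixes the definitions. The one after it contains the proofs, and the last one concludes.

\section{Decision-Making Mechanisms}

The definitions in this section are those of \citet{nt25d}, with some added shorthand.

\begin{definition}\label{mechanism}
A \textbf{mechanism} $(Ag,Alt,T,act,\ell)$ consists of a set $Ag$ of agents, a set $Alt$ of at least two alternatives, a finite rooted tree $T$, a function $act$ from the non-leaf nodes of $T$ to $Ag$, and a surjective function $\ell$ from the leaves of $T$ to $Alt$.
\end{definition}

The process starts at the root. At a non-leaf node $n$, agent $act(n)$ picks a child, and the label of the final leaf is the decision. A node $n$ is an \emph{ancestor} of $m$, and $m$ is \emph{below} $n$, if $n$ lies on the path from the root to $m$. Both terms allow $m=n$. An alternative is \emph{reachable} from $n$ if it labels a leaf below $n$.

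\begin{definition}\label{win}
For an agent $a$ and a set $S\subseteq Alt$, let $win_a(S)$ be the smallest set of nodes that contains
\begin{enumerate}
\item each leaf whose label is in $S$,
\item each non-leaf node $n$ with $act(n)=a$ that has some child in $win_a(S)$,
\item each non-leaf node $n$ with $act(n)\neq a$ that has all its children in $win_a(S)$.
\end{enumerate}
Agent $a$ \textbf{can force} an alternative $Y$ at $n$ if $n\in win_a(\{Y\})$, and \textbf{can prevent} $Y$ at $n$ if $n\in win_a(Alt\setminus\{Y\})$.
\end{definition}

In Figure~\ref{fig}(a), agent $E$ can prevent Yes at $n_0$, but cannot force it there.

\begin{definition}\label{responsible}
An agent is \textbf{responsible} at a leaf $z$ if the agent can prevent $\ell(z)$ at some ancestor of $z$. A mechanism is \textbf{diffusion-free} if at most one agent is responsible at each leaf.
\end{definition}

In Figure~\ref{fig}(a), both $E$ and $A$ are responsible at $n_3$. The mechanism in Figure~\ref{fig}(b) is diffusion-free.

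\begin{definition}\label{dictator}
An agent is a \textbf{dictator at} a node if the agent can force every alternative at that node. A mechanism is a \textbf{dictatorship} if there is a dictator at its root. It is an \textbf{elected dictatorship} if every leaf has an ancestor at which there is a dictator.
\end{definition}

The mechanism in Figure~\ref{fig}(b) is an elected dictatorship but not a dictatorship. The one in Figure~\ref{fig}(a) is neither, as leaf $n_1$ shows.

\section{Technical Results}

\subsection{Preventing and Forcing}

The first lemma records two routine consequences of Definition~\ref{win}, valid in any mechanism.

\begin{lemma}\label{basic}
\textup{(i)} An agent who can force $Y$ at $n$ can prevent each alternative $Z\neq Y$ at $n$.

\noindent\textup{(ii)} If $Y$ is not reachable from some child of $n$, then agent $act(n)$ can prevent $Y$ at $n$.
\end{lemma}
\begin{proof}
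(i) For any agent $a$, the set $win_a(Alt\setminus\{Z\})$ satisfies the three conditions of Definition~\ref{win} for $S=\{Y\}$. Hence, it includes $win_a(\{Y\})$.

(ii) Let $c$ be such a child and $W=win_{act(n)}(Alt\setminus\{Y\})$. The set $W$ contains all leaves below $c$, and it contains a non-leaf node whenever it contains all children of that node. Thus, $c\in W$ by backward induction. Then $n\in W$ by item~2 of Definition~\ref{win}.
\end{proof}

\begin{lemma}\label{key}
In a diffusion-free mechanism, if $Y$ is reachable from $n$ and agent $a$ can prevent $Y$ at $n$, then $a$ can force $Y$ at $n$.
\end{lemma}
\begin{proof}
Call a node \emph{bad} if $Y$ is reachable from it but $a$ cannot force $Y$ at it. Suppose that $n$ is bad. Since the tree is finite, there is a bad node $m$ below $n$ that has no bad child. Fix a leaf $z$ below $m$ labeled with $Y$.

Agent $a$ can force $Y$ at $z$, so $m\neq z$. The child of $m$ on the path to $z$ is not bad, so $a$ can force $Y$ at this child. Yet $a$ cannot force $Y$ at $m$. Hence, $act(m)\neq a$ by item~2 of Definition~\ref{win}. Then, by item~3, node $m$ has a child $c$ at which $a$ cannot force $Y$. Since $c$ is not bad, $Y$ is not reachable from $c$.

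By Lemma~\ref{basic}(ii), agent $act(m)$ can prevent $Y$ at $m$. By assumption, $a$ can prevent $Y$ at $n$. Both $m$ and $n$ are ancestors of $z$, so the distinct agents $act(m)$ and $a$ are responsible at $z$, a contradiction.
\end{proof}

For example, run this argument on Figure~\ref{fig}(a) with $a=E$, $n=n_0$, and $Y=\text{Yes}$. It finds $m=n_2$ and $c=n_4$, and exposes the diffusion at $z=n_3$.

\subsection{Main Results}

\begin{theorem}[\citealp{nt25d}]\label{main}
Every diffusion-free mechanism is an elected dictatorship.
\end{theorem}
\begin{proof}
Fix a leaf $z$. All alternatives are reachable from the root because $\ell$ is surjective, and not all are reachable from $z$ because $|Alt|\ge 2$. Let $n$ be the last node on the path from the root to $z$ from which all alternatives are reachable. Then $n\neq z$, and some alternative $Y$ is not reachable from the next node on this path.

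Let $a=act(n)$. By Lemma~\ref{basic}(ii), agent $a$ can prevent $Y$ at $n$. Hence, $a$ can force $Y$ at $n$ by Lemma~\ref{key}. For each alternative $Z\neq Y$, it follows by Lemma~\ref{basic}(i) that $a$ can prevent $Z$ at $n$. Hence, $a$ can force $Z$ at $n$, again by Lemma~\ref{key}. Therefore, $a$ is a dictator at the ancestor $n$ of $z$.
\end{proof}

For completeness, we also derive the two-agent result. Naumov and Tao obtain it from Theorem~\ref{main} and the determinacy of finite win-lose games. The proof below is the same deduction with the standard determinacy argument written out.

\begin{theorem}[\citealp{nt25d}]\label{two}
Every diffusion-free mechanism with two agents is a dictatorship.
\end{theorem}
\begin{proof}
Consider a non-leaf node $n$ at which there is no dictator. Let $a=act(n)$ and let $b$ be the other agent. By item~2 of Definition~\ref{win}, agent $a$ is not a dictator at any child of $n$. By item~3, agent $b$ fails to be a dictator at some child of $n$. So $n$ has a child at which there is no dictator. If there were no dictator at the root, repeating this step would give a root-to-leaf path with no dictator at any of its nodes, contrary to Theorem~\ref{main}.
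\end{proof}

\section{Conclusion}

For finite deterministic mechanisms with consecutive moves and perfect information, the theorem of Naumov and Tao follows from a single principle: without diffusion, the power to prevent a reachable alternative entails the power to force it. The proof also names a dictator on each decision path. It is the first agent whose move makes some alternative unreachable.

\end{document}
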